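# How Wide Must an Epistemic Error Bar Be? Optimal Frequentist Intervals from Pair Predictions in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model calibrated at predicting two independent measurements reports its epistemic variance as the covariance of its two answers. Chebyshev's inequality turns this covariance into an interval for the true mean, with half-width $\beta^{-1/2}$ epistemic standard deviations at miscoverage $\beta$. We ask how far this interval can be shortened by using the rest of the predicted joint law. For a Gaussian model with correlation $\rho$ and excess log-loss $\varepsilon$, and with no assumption on the true noise, the answer is governed by $\Lambda=\rho\log(1/\varepsilon)$. For small $\Lambda$ we find the optimal half-width with its exact asymptotic constant: Chebyshev is optimal down to $\beta=\Lambda$, a plateau follows, and then the half-width is $(8/\beta)^{1/4}$. For larger $\Lambda$ we find it up to constant factors, and the fourth root persists.

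## 1. Introduction

The error of a prediction has an aleatoric part, due to noise in the measurement, and an epistemic part, due to the model. An experimentalist who wants the true mean of a quantity needs an error bar for the second part alone.

Johnson et al. (2024) showed that the two parts can be separated when every input comes with two independent outputs. Foglia et al. (2025) carried this over to regression, building on the feedback architecture of Durasov et al. (2024). For a calibrated model, the covariance $\mathrm{cov}_\theta$ of the two answers equals the mean squared error of the predicted mean $\mu_\theta$. They deduce that $\mu_\theta\pm\sqrt{\mathrm{cov}_\theta/\beta}$ misses the true mean with probability at most $\beta$.

At $\beta=0.01$ this interval extends over $10$ epistemic standard deviations on each side, where the normal quantile would give $2.58$. A theorem of Zheng and Zhou (2026) implies that the normal quantile is valid if the predicted pair is Gaussian and calibration is *exact*. Trained models are not exactly calibrated, so it is natural to ask for the shortest interval that a given level of training justifies.

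The following results are obtained:

- For small $\Lambda$, the optimal half-width is determined asymptotically, constant included (Thm. 2.3). It has three regimes, and Chebyshev's interval is optimal only in the first.
- For $\Lambda$ bounded below, it is determined up to constants, down to the level at which the interval becomes as wide as the noise (Thm. 2.4). Normal quantiles are recovered as $\Lambda\to\infty$ (Thm. 2.5).
- Certifying an interval shorter than Chebyshev's can require about $e^{\beta/\rho}$ held-out pairs, even when the data are perfectly Gaussian (Cor. 4.1).

## 2. Methodology

### 2.1 Formalization

Fix an equivalence class $[x]$ of inputs that receive the same prediction. All probabilities are conditional on $X\in[x]$. Given $X$, the measurements $Y_1,Y_2$ are iid with an arbitrary law $p(y|X)$ of mean $\mu(X)$. A *data distribution* is a choice of the law of $X$ and of $p(y|X)$. Its pair law is
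$$\pi=\mathbb E\big[p(\cdot|X)\otimes p(\cdot|X)\big].$$

The model predicts the bivariate normal law $\gamma$ with means $\mu_\theta$, variances $\sigma_\theta^2$ and covariance $\mathrm{cov}_\theta=\rho\sigma_\theta^2$. In feedback form, its second pass has mean $\mu_\theta+\rho(y_1-\mu_\theta)$ and variance $(1-\rho^2)\sigma_\theta^2$. The number $\rho$ is the epistemic share of the predicted variance, and $0<\rho\le 1/2$ is assumed throughout. The quantity to be bounded is the standardized error
$$\Delta\triangleq\frac{\mu(X)-\mu_\theta}{\sqrt{\mathrm{cov}_\theta}} .$$
All proofs are in Appendix A.

### 2.2 Calibration

**Definition 2.1.** For $0<\varepsilon<1$, the model is *$\varepsilon$-calibrated at predicting pairs* if $\mathrm{KL}(\pi\|\gamma)\le\varepsilon$.

This divergence is the amount of negative log likelihood that perfect recalibration on the class would save.

**Definition 2.2.** The *optimal half-width* $w=w(\beta,\rho,\varepsilon)$ is the infimum of the numbers $t$ such that $\mathbb P(|\Delta|>t)\le\beta$ for every data distribution for which the model is $\varepsilon$-calibrated.

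The shortest valid interval centred at $\mu_\theta$ is thus $\mu_\theta\pm w\sqrt{\mathrm{cov}_\theta}$. The function $w$ is nondecreasing in $\varepsilon$ and nonincreasing in $\beta$. Write
$$L\triangleq\log(1/\varepsilon),\qquad \Lambda\triangleq\rho L,\qquad \ell\triangleq\log(e+\Lambda).$$

### 2.3 Optimal Epistemic Intervals

The first theorem concerns a model whose epistemic share is small, and whose calibration error is smaller than every power of that share without being exponentially small.

**Theorem 2.3.** Suppose that $\Lambda\to0$, $L/\log(1/\rho)\to\infty$ and $\beta/\rho^2\to\infty$, with $\beta\le1/4$. Then $w=(1+o(1))\,w_*$, where
$$w_*=\min\Big\{\frac1{\sqrt\beta},\ \min_{0<s\le\sqrt\Lambda}\Big(\frac1s+\frac{s}{\sqrt{2\beta}}\Big)\Big\}.\tag{1}$$
Equivalently,
$$w\sim\begin{cases}\beta^{-1/2} & \text{if } \beta\ge\Lambda,\\ \Lambda^{-1/2}+\sqrt{\Lambda/(2\beta)} & \text{if } \Lambda^2/2\le\beta\le\Lambda,\\ (8/\beta)^{1/4} & \text{if } \beta\le\Lambda^2/2.\end{cases}$$

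In the first regime, the Gaussian shape of the prediction adds nothing to its covariance. For $\Lambda^2\ll\beta\le\Lambda$ there is a plateau. The optimal interval is then asymptotically $\mu_\theta\pm\sigma_\theta/\sqrt{\log(1/\varepsilon)}$, which depends on neither the level nor $\mathrm{cov}_\theta$. In the last regime, the exponent of Chebyshev's bound is halved.

The second theorem covers all smaller calibration errors.

**Theorem 2.4.** Fix $\lambda_0>0$. If $\Lambda\ge\lambda_0$ and $(\rho/\ell)^2\le\beta\le1/4$, then
$$w\asymp\sqrt{\log(1/\beta)}+\frac{\beta^{-1/4}}{\sqrt{\ell}},\tag{2}$$
with constants depending only on $\lambda_0$.

At the lower end of this range of $\beta$, the half-width $w\sqrt{\mathrm{cov}_\theta}$ is already at least a constant times the total standard deviation $\sigma_\theta$.

**Theorem 2.5.** Fix $\beta\in(0,1)$. If $\Lambda\to\infty$, then $w$ tends to the normal quantile $\Phi^{-1}(1-\beta/2)$, uniformly in $\rho$.

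Conversely, let $\rho\to0$ with $\Lambda$ bounded. By Thm. 2.4 and monotonicity in $\varepsilon$, the normal quantile is eventually invalid at every sufficiently small fixed level.

### 2.4 Origin of the Fourth Root

Two measurements give direct access only to second moments of $p(\cdot|X)$. The extra information comes from the fact that $p(\cdot|X)$ is nonnegative.

After truncation and rescaling, the conditional moment generating function is a random entire function $G(z)=1+\Delta z+\cdots$ that is positive on the real line. Positivity forces a large slope to come with a second-order term of size $\Delta^2$. The second moment of that term is visible in the pair law, and it controls $\Delta^4$. Calibration gives access to $G$ only for $|z|\lesssim\sqrt\Lambda$, so slopes below $\Lambda^{-1/2}$ escape this constraint. This is the source of the plateau.

## 3. Related Work

### 3.1 Higher-Order Calibration

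With one label per input, distribution-free intervals for a conditional mean cannot in general shrink to zero (Barber, 2020). Ahdritz et al. (2025) study calibration with $k$ discrete labels, and recover the whole epistemic distribution as $k\to\infty$. Ciosek et al. (2026) give minimax rates for estimating the calibration error of a perturbed binary pair predictor. Here $k=2$, the output is continuous, and the quantity optimized is the interval itself.

### 3.2 Connection to Johnson et al. (2024) and Foglia et al. (2025)

Both papers obtain their intervals from second-moment inequalities. Thm. 2.3 identifies when this loses nothing for a Gaussian model, and gives the optimal replacement otherwise.

### 3.3 Connection to Zheng and Zhou (2026)

Newman (2026a) conjectured that an infinite exchangeable sequence with one Gaussian pair is Gaussian. Zheng and Zhou proved this by applying Hardy's uncertainty principle to the conditional law of $Y_1-Y_2$. In the present notation, their theorem settles the case $\varepsilon=0$. Newman (2026b) treats exact identification for other families, and observes that it implies qualitative continuity at a fixed limit law. For fixed $\rho$, Thm. 2.5 is essentially contained in these works, and its new content is the uniformity in $\rho$. These identification results do not determine $w$ for any $\varepsilon>0$.

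The product $G(z)G(-z)$ in Appendix A.3 is the symmetrization used by Zheng and Zhou. Truncating before passing to entire functions goes back to Sapogov (1951). The product of sinc functions in Appendix A.4 is the device of Ingham (1934), and it is completed by a factorization of Fejér–Riesz type. The other complex analysis used is standard (Levin, 1996).

## 4. Validation

One may try to justify a shorter interval empirically. A *certifier* sees the prediction $\gamma$ and $n$ independent pairs $(Y_1,Y_2)$ from the class, and returns a half-width $\hat t$. It is *$\alpha$-honest* if, for every data distribution, with probability at least $1-\alpha$ the returned value satisfies $\mathbb P(|\Delta|>\hat t\mid\hat t)\le\beta$ on a fresh input.

**Corollary 4.1.** If $\pi=\gamma$, an $\alpha$-honest certifier returns $\hat t\ge w(\beta,\rho,\alpha^2/n)$ with probability at least $1-2\alpha$. In particular, fix $\alpha$ and let $\rho\log(1/\rho)\ll\beta\ll1$. If $n\le e^{\beta/\rho}$, then $\hat t\ge(1-o(1))\beta^{-1/2}$ with that probability.

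By comparison, order $\rho^{-2}$ Gaussian pairs suffice to estimate the covariance to a fixed relative accuracy.

## 5. Conclusion

The error bar justified by a Gaussian pair model depends on the product of its epistemic share and the logarithm of its inverse calibration error. As that share decreases, exponentially better calibration is needed to improve on Chebyshev's interval at a given level. At stricter levels an improvement is available, and it follows a fourth-root law.

Thm. 2.3 is asymptotic, and the constants in Thm. 2.4 have not been optimized. Non-Gaussian predictions, and levels so strict that the interval exceeds $\sigma_\theta$, are not treated.

## A. Proofs of the Theorems

### A.1 Preliminaries

Take $\mu_\theta=0$ and $\sigma_\theta=1$, so that $\Delta=\mathbb E[Y|X]/\sqrt\rho$. Let $Z$ be standard normal with density $\phi$, and recall that $\mathbb P(|Z|>x)\le e^{-x^2/2}$. Write $f^{\otimes2}(y_1,y_2)=f(y_1)f(y_2)$. Positive constants $c,C$ may change from line to line.

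The densities satisfy $\pi-\gamma=2\sqrt\gamma(\sqrt\pi-\sqrt\gamma)+(\sqrt\pi-\sqrt\gamma)^2$ and $\int(\sqrt\pi-\sqrt\gamma)^2\le \mathrm{KL}(\pi\|\gamma)$. Hence, under $\varepsilon$-calibration, every bounded $F$ satisfies
$$|\mathbb E_\pi F-\mathbb E_\gamma F|\le2\sqrt{\varepsilon\,\mathbb E_\gamma|F|^2}+\varepsilon\|F\|_\infty.\tag{3}$$

Let $\bar y=y\,\mathbb 1\{|y|\le2\sqrt L\}$ and $\bar\Delta=\mathbb E[\bar Y|X]/\sqrt\rho$. Apply the entropy inequality $\mathbb E_\pi F\le\varepsilon+\log\mathbb E_\gamma e^F$ to $F=(Y_1-\bar Y_1)^2/4$, for which $\mathbb E_\gamma e^F\le1+\sqrt2\,\varepsilon$. With Jensen's inequality this gives
$$\mathbb E(\Delta-\bar\Delta)^2\le10\,\varepsilon/\rho.\tag{4}$$

The constructions below rely on the following observation.

**Lemma A.1.** Let $I$ be an interval, and let $K=\int f_x^{\otimes2}\,\nu(dx)$ on $I^2$, where $f_x\ge0$ on $I$ and $0<m=\int_{I^2}K<\infty$. Draw $X$ from $m^{-1}(\int_If_x)^2\nu(dx)$, and let $p(y|x)$ be proportional to $f_x\mathbb 1_I$. The pair law of this data distribution is $K\mathbb 1_{I^2}/m$.

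*Proof.* The weight $(\int_If_x)^2$ cancels the two normalizing constants. ∎

### A.2 Proof of Theorem 2.3

The hypotheses imply $\rho\to0$, $L\to\infty$ and, eventually, $L\le1/\rho$. Call a quantity *negligible* if it is $O(\rho^k)$ for every $k$. Every fixed positive power of $\varepsilon$ is negligible. Fix $\delta\in(0,1/2)$, which is sent to zero at the end.

**Upper bound.** By (3), $\mathbb E\bar\Delta^2=\mathbb E_\pi[\bar Y_1\bar Y_2]/\rho$ equals $1$ up to a negligible term. Then (4) and Chebyshev's inequality give $w\le(1+o(1))\beta^{-1/2}$.

The inner minimum in (1) is attained at $s_*=\min\{\sqrt\Lambda,(2\beta)^{1/4}\}$, which is eventually at least $\sqrt\rho$. Put $s=(1-\delta)s_*$ and $\lambda=s/\sqrt\rho\le(1-\delta)\sqrt L$. Define
$$g(y)=e^{\lambda y-\lambda^2/2}\,\mathbb 1\{|y|\le\sqrt L\},\qquad k_\pm(y)=g(\pm y)-1\mp\lambda\bar y,\qquad N_\pm=\mathbb E[k_\pm(Y)|X].$$
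Since $g\ge0$,
$$s|\bar\Delta|\le1+\max(N_+,N_-).\tag{5}$$

For signs $a,b$, one has $\mathbb E[N_aN_b]=\mathbb E_\pi F$ with $F=k_a\otimes k_b$. Now
$$\log\|g\|_\infty=\tfrac L2-\tfrac12(\sqrt L-\lambda)^2\le(1-\delta^2)\tfrac L2,\qquad |k_\pm(y)|\le g(\pm y)+1+2L.$$
Thus $\|F\|_\infty\le CL^2\varepsilon^{\delta^2-1}$ and $\mathbb E_\gamma|F|\le CL^2$. By (3), replacing $\pi$ with $\gamma$ costs at most $CL^2\varepsilon^{\delta^2/2}$, which is negligible.

Removing the truncations under $\gamma$ also has negligible cost. Indeed, the exponential factors in each term of $F$ shift the coordinate means by at most $\lambda(1+\rho)\le(1-\delta/2)\sqrt L$. Under the shifted law, the event $\max_i|Y_i|>\sqrt L$ has probability at most $2\varepsilon^{\delta^2/8}$. The remaining polynomial factors are handled by Cauchy–Schwarz.

Without truncation, $\mathbb E_\gamma F=e^{abs^2}-1-abs^2$. Therefore, up to negligible terms,
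$$\mathbb E\Big(\frac{N_++N_-}2\Big)^2=\cosh(s^2)-1,\qquad \mathbb E\Big(\frac{N_+-N_-}2\Big)^2=\sinh(s^2)-s^2 .$$
As $\sqrt\rho/2\le s\to0$, it follows that $\|\max(N_+,N_-)\|_2\le(1+o(1))s^2/\sqrt2$. By (4) and (5),
$$\big\|(|\Delta|-1/s)_+\big\|_2\le(1+o(1))\,s/\sqrt2 .$$
Markov's inequality gives $w\le1/s+(1+o(1))s/\sqrt{2\beta}$. Hence $\limsup w/w_*\le(1-\delta)^{-1}$.

**Lower bound.** Let $h_k$ be the orthonormal Hermite polynomials, so that $h_1=y$ and $h_2=(y^2-1)/\sqrt2$. Mehler's formula states that $\gamma=\phi^{\otimes2}\sum_{k\ge0}\rho^kh_k^{\otimes2}$.

Let $I=[-2\sqrt L,2\sqrt L]$. Mehler's formula with correlation $1/L$ gives $\sum_kL^{-k}h_k(y)^2\le C$ on $I$. By Cauchy–Schwarz,
$$\sum_{k\ge1}\rho^{k/2}|h_k(y)|\le C\sqrt\Lambda\qquad(y\in I).\tag{6}$$
In particular, $\gamma=(1+o(1))\phi^{\otimes2}$ on $I^2$.

Put $t=(1-\delta)w_*$ and $p=(1+\delta)\beta$. Then $pt^2\le1-\delta$, so $b^2=(1-pt^2)/(1-p)$ lies in $[\delta,2]$. Let $J$ be Bernoulli$(p)$, and let $\xi_k$ be independent fair signs, independent of $J$. Define
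$$A_1=\xi_1\big(tJ+b(1-J)\big),\quad A_2=\frac{J-p}{\sqrt{p(1-p)}},\quad A_k=\xi_k\ \ (k\ge3),\quad A'=\frac{\xi_1(1-J)}{b(1-p)}.$$
The variables $1,A_1,A_2,\dots$ are orthonormal. The variable $A'-A_1$ is orthogonal to all of them, and has second moment at most $1/\delta$. Consider the random function
$$f(y)=\phi(y)\Big[1+\sum_{k\ge1}\rho^{k/2}A_kh_k(y)+\sqrt\rho\,(A'-A_1)\,y\,\mathbb 1\{|y|>\sqrt L\}\Big].$$

*Positivity on $I$.* If $J=0$, all coefficients are bounded in terms of $\delta$, and the bracket is $1+o(1)$ by (6).

If $J=1$, put $x=\sqrt\rho\,|y|$. Since $\rho A_2\le\rho/\sqrt\beta\to0$ and $A'=0$, the bracket is at least
$$1+A_2x^2/\sqrt2-tx\,\mathbb 1\{x\le\sqrt\Lambda\}-o(1).$$
When $p>\delta$, $t$ is bounded and $tx\to0$. When $p\le\delta$, one has $A_2\ge(1-\delta)/\sqrt\beta$. For $x\le\sqrt\Lambda$, (1) then gives
$$tx\le(1-\delta)\big(1+x^2/\sqrt{2\beta}\big)\le1-\delta+A_2x^2/\sqrt2 .$$
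So $f\ge0$ on $I$ eventually, and Lemma A.1 applies to $K=\mathbb Ef^{\otimes2}$.

*Calibration.* By orthogonality,
$$K=\gamma+\rho\,\mathbb E(A'-A_1)^2\,\big(y\,\phi(y)\mathbb 1\{|y|>\sqrt L\}\big)^{\otimes2}.$$
The second term has integral zero on $I^2$, so $m=\gamma(I^2)\ge1-2\varepsilon^2$. Moreover,
$$\int_{I^2}\frac{(K-\gamma)^2}{\gamma}\le C\frac{\Lambda^2}{\delta^2}\,\mathbb P(|Z|>\sqrt L)^2=o(\varepsilon).$$
Hence $\mathrm{KL}(\pi\|\gamma)\le\log\int\pi^2/\gamma=\log\big((m+o(\varepsilon))/m^2\big)\le\varepsilon$ eventually.

*Miscoverage.* On $\{J=1\}$, parity and Cauchy–Schwarz in $L^2(\phi)$ give
$$\int_If=1+o(1),\qquad \int_Iyf=(1+o(1))\sqrt\rho\,A_1+O(\rho^{3/2}).$$
Under the data distribution, this event therefore has probability $(1+o(1))p>\beta$, and on it $|\Delta|=(1+o(1))t$. Thus $\liminf w/w_*\ge1-\delta$. ∎

### A.3 Upper Bound in Theorem 2.4

**Lemma A.2.** Let $U$ be subharmonic near the disc $|z|\le R$. Suppose that $U\le2(\operatorname{Re}z)^2$ on the disc and $U\le0$ on $[-R,R]$. Then
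$$U(z)\le\frac{C|z|^2}{1+\log(R/|z|)}\qquad(0<|z|\le R).$$

*Proof.* By reflection it suffices to treat the first quadrant. Write $\zeta=z^2=|\zeta|e^{i\vartheta}$ with $0\le\vartheta\le\pi$, so that $U\le|\zeta|(1+\cos\vartheta)$. Put $\lambda=10+\log(R^2/|\zeta|)$ and
$$h=\operatorname{Im}\frac{\zeta}{10-i+\log(R^2/\zeta)}=|\zeta|\,\frac{\lambda\sin\vartheta+(\vartheta+1)\cos\vartheta}{\lambda^2+(\vartheta+1)^2}.$$
This function is harmonic on $\Omega=\{0<|\zeta|<R^2,\ 0<\vartheta<\pi-10/\lambda\}$ and tends to zero at the origin. On the boundary of $\Omega$:

- Where $\vartheta=0$, one has $U\le0\le h$.
- Where $|\zeta|=R^2$, the numerator of the last fraction is at least $1$, so $h\ge|\zeta|/120$, while $U\le2|\zeta|$.
- Where $\vartheta=\pi-10/\lambda$, the numerator is at least $10\sin1-\pi-1>4$, so $h\ge3|\zeta|/\lambda^2$, while $U\le50|\zeta|/\lambda^2$.

The maximum principle gives $U\le240h\le240|\zeta|/\lambda$ on $\Omega$. For $\vartheta\ge\pi-10/\lambda$, the hypothesis gives $U\le50|\zeta|/\lambda^2$ directly. ∎

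Define the random entire functions
$$G(z)=e^{-(1-\rho)z^2/(2\rho)}\,\mathbb E\big[e^{z\bar Y/\sqrt\rho}\,\big|\,X\big],\qquad H(z)=G(z)G(-z).$$
Then $G(0)=1$, $G'(0)=\bar\Delta$, $G>0$ on $\mathbb R$, and $G(\bar z)=\overline{G(z)}$.

Let $R=\sqrt\Lambda/20$ and $|z|,|z'|\le R$. In $\mathbb E[G(z)G(z')]$, the deterministic factors have modulus at most $e^{L/400}$, and the integrand has modulus at most $e^{L/5}$. Replacing $\pi$ with $\gamma$ changes the integral by at most $3\sqrt\varepsilon\,e^{L/5}$, by (3). Removing the truncation changes it by at most $4\varepsilon e^{L/100}$, by Cauchy–Schwarz. Hence
$$\big|\mathbb E[G(z)G(z')]-e^{(z+z')^2/2}\big|\le7\varepsilon^{1/4}.\tag{7}$$

Taking $z'=\bar z$ gives $\mathbb E|G(z)|^2\le8e^{2(\operatorname{Re}z)^2}$, and Cauchy–Schwarz gives the same bound for $\mathbb E|H(z)|$. On the real axis $H>0$, so taking $z'=-z$ gives $\mathbb E|H|\le8$ there.

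The logarithm of an average of moduli of analytic functions is subharmonic. Thus Lemma A.2 applies to $U=\log(\mathbb E|H|/8)$. Put $r=\frac12\sqrt{\log R}$ if $R\ge4$, and $r=R/8$ otherwise. Then $r^2\asymp\ell$, with constants depending on $\lambda_0$, and $\mathbb E|H|\le C$ on $|z|\le2r$. Cauchy's formula yields
$$\mathbb EM\le C,\qquad M\triangleq\max_{|z|\le r}|H(z)|.\tag{8}$$

Let $0<s\le r/2$, and let $z_j$ be the zeros of $G$ in $|z|<s$, with multiplicity. Differentiating the Poisson–Jensen formula at the origin gives
$$\bar\Delta=\frac1{\pi s}\int_0^{2\pi}e^{-i\vartheta}\log|G(se^{i\vartheta})|\,d\vartheta-\sum_j\Big(\frac1{z_j}-\frac{\bar z_j}{s^2}\Big).$$

*The integral.* Let $Q$ be the mean of $|G|^2$ on $|z|=s$, so that $\mathbb EQ\le8e^{2s^2}$. The mean of $\log|G|$ on this circle is nonnegative. So the mean of $\big|\log|G|\big|$ is at most twice that of $\log^+|G|$, and hence at most $\log(1+Q)$. The first term is therefore bounded by $(2/s)\log(1+Q)$.

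*The sum.* Each summand has modulus at most $1/|z_j|$. No zero of $G$ is real, and each zero in the upper half-plane gives four zeros $\pm z_j,\pm\bar z_j$ of $H$, counted with multiplicity. Jensen's formula for $H$ gives
$$\prod_{\operatorname{Im}z_j>0}(r/|z_j|)^4\le M.$$
A sum of numbers that are all at least $2$ is at most their product. Thus $\sum_j1/|z_j|\le2M^{1/4}/r$.

Apply Markov's inequality to $1+Q$, to $M$ and to (4), each at level $\beta/3$. With probability at least $1-\beta$,
$$|\Delta|\le4s+\frac2s\log\frac{27}\beta+\frac{C\beta^{-1/4}}r+\sqrt{\frac{30\,\varepsilon}{\rho\beta}} .$$
The last term is bounded, because $\beta\ge(\rho/\ell)^2$, $1/\rho\le L/\lambda_0$ and $\ell\le\log(e+L)$. Choose $s=\min\{\sqrt{\log(1/\beta)},\,r/2\}$ and use $\log(1/\beta)\le4\beta^{-1/4}$. This gives the upper bound in (2). ∎

### A.4 Lower Bound in Theorem 2.4

The data distribution $X\sim\mathcal N(0,1)$, $Y|X\sim\mathcal N(\sqrt\rho X,1-\rho)$ has $\pi=\gamma$. It gives $w\ge c\sqrt{\log(1/\beta)}$. The other term comes from the following statement, in which $\tau=2\rho/(1+\rho)$.

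**Proposition A.3.** There is an absolute constant $c_1\in(0,1/2]$ with the following property. For every $1\le t\le\tau^{-1/2}$, some data distribution satisfies $\mathrm{KL}(\pi\|\gamma)\le\varepsilon$ and $\mathbb P(\Delta>t/2)\ge c_1/(t^4\ell^2)$.

To deduce the theorem, take $t=(c_1/(2\beta\ell^2))^{1/4}$. This is at most $\tau^{-1/2}$ because $\beta\ge(\rho/\ell)^2$. If $t\ge1$, the proposition gives $w\ge t/2$. If $t<1$, the second term of (2) is bounded, and the Gaussian example suffices.

*Proof of Proposition A.3.* Let $R=\max\{R_0,4\sqrt\Lambda\}$, with $R_0$ a large absolute constant. Here $o(1)$ refers to $R\to\infty$, uniformly in all other parameters.

Put $s=\kappa y$, where $\kappa^2=2\rho/(1-\rho^2)$. Comparing exponents shows that
$$\gamma(y_1,y_2)=W(y_1)W(y_2)\,K(s_1,s_2),\qquad K=\int_{\mathbb R}\phi(\cdot-v)^{\otimes2}\,dv,\qquad W(y)\propto e^{-y^2/(2(1+\rho))}.\tag{9}$$
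Let $I=\{y:|s|\le R\}$. Since $R^2/\kappa^2\ge\max\{6L,\,3R_0^2/4\}$, the law $\gamma$ conditioned on $I^2$ has divergence $-\log\gamma(I^2)\le\varepsilon$ from $\gamma$. By Lemma A.1, any decomposition of $K$ into squares of functions nonnegative on $[-R,R]$ gives a data distribution for which the model is $\varepsilon$-calibrated.

**Step 1: a multiplier.** Let $N=\lceil R^2\rceil$, $h=\sum_{j\le N}1/j$ and $r^2=500h$, so that $r^2\asymp\ell$. With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, set
$$a_1(z)=\operatorname{sinc}\Big(1+\frac{z^2}{r^2}\Big)\prod_{j=1}^N\operatorname{sinc}\Big(\frac{z^2}{jhr^2}\Big),\qquad a_2(z)=\frac zr\,a_1(z).$$
Write $z=u+i\eta$. Use $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$, and count the factors of the product whose argument has modulus at least $e$. This gives
$$|a_1(z)|\le\frac C{1+|z|^2/r^2}\exp\Big(\frac{4|u\eta|}{r^2}-\min\Big\{N,\frac{|z|^2}{ehr^2}\Big\}\Big).\tag{10}$$
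One has $4|u\eta|/r^2\le\eta^2/40+160u^2/r^4$. For $|u|\le11R$, the last term is at most the minimum in (10). So the exponent in (10) is at most $\eta^2/40$ when $|u|\le11R$. It is at most $|z|^2/40$ everywhere, and nonpositive on both axes.

**Step 2: completion to an identity.** Define an entire function $k$ by
$$k(z^2)=a_1(z)a_1(-z)+a_2(z)a_2(-z)=(1-z^2/r^2)\,a_1(z)^2.$$
On $\mathbb R$ it is real, and $|k|\le C_1/2$ for an absolute constant $C_1$.

Let $D$ be the outer function in the upper half-plane with $|D|^2=C_1-k$ on $\mathbb R$. There $C_1/2\le|D|^2\le3C_1/2$, and $D$ is continuous up to $\mathbb R$ because its boundary modulus is smooth and positive. Write $D^*(\zeta)=\overline{D(\bar\zeta)}$, and extend $D$ to the lower half-plane by $D=(C_1-k)/D^*$. By Morera's theorem $D$ is entire. It satisfies $DD^*=C_1-k$ and $|D|\le C(1+|k|)$.

Set $a_3(z)=\frac12(D+D^*)(z^2)$ and $a_4(z)=\frac1{2i}(D-D^*)(z^2)$. The four functions $a_j$ are real on $\mathbb R$, and
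$$\sum_{j=1}^4a_j(z)a_j(-z)=C_1 .$$

Define the real functions $q_0=1$ and $q_j(u)=\mathbb E\,a_j(u+iZ)$ for $1\le j\le4$. Step 1 gives
$$|q_j(u)|\le Ce^{u^2/20}\ \text{ on }\mathbb R;\qquad |q_j(u)|\le C\ \text{ and }\ |q_1(u)|\le\frac C{1+u^2/r^2}\ \text{ for }|u|\le11R.\tag{11}$$
For $j\ge1$ and real $z$, the mean value property gives
$$\int e^{zu}\phi(u)q_j(u)\,du=e^{z^2/2}\,\mathbb E\,a_j(z+Z'+iZ)=e^{z^2/2}a_j(z),$$
where $Z'$ is an independent copy of $Z$. By analyticity the identity holds for imaginary $z$ as well. Put $e_{j,v}(s)=\phi(s-v)q_j(s-v)$. Plancherel's theorem now yields
$$\sum_{j=0}^4\int e_{j,v}^{\otimes2}\,dv=(1+C_1)K.\tag{12}$$

**Step 3: a nonnegative combination with a double zero.** Let $S(\zeta)=\operatorname{sinc}(1+\zeta^2)$. Since $\sum_j(jh)^{-2}\to0$, one has $a_1(r\zeta)\to S(\zeta)$ locally uniformly in $\mathbb C$. By (10) and dominated convergence, $q_1(r\zeta)\to S(\zeta)$ and $q_2(r\zeta)\to\zeta S(\zeta)$ locally uniformly in $\mathbb C$, and hence with all derivatives.

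For $v\in[0,1]$, put $u_v=(\tau-1)v-1/t\in[-2,0]$ and
$$P_v(u)=q_1(u_v)-q_1(u)+\frac{q_1'(u_v)}{q_2'(u_v)}\big(q_2(u)-q_2(u_v)\big).$$
Then $P_v(u_v)=P_v'(u_v)=0$, and the displayed ratio tends to zero. By (11), $P_v(r\zeta)-\big(S(0)-S(\zeta)\big)\to0$ uniformly for real $|\zeta|\le11R/r$. The convergence also holds locally with derivatives.

The function $S(0)-S(\zeta)$ is positive for real $\zeta\ne0$, and has a positive limit at infinity. Its second derivative at zero is a positive number $2A$. Consequently, for large $R$,
$$0\le P_v(u)\le C\frac{(u-u_v)^2}{r^2}\quad(|u|\le11R),\qquad r^2P_v''(u)=2A+o(1)\quad(|u|\le2\sqrt r).\tag{13}$$

The coefficient vector of $P_v$ in terms of $q_0,\dots,q_4$ has norm between $1$ and $C$. For each $v\in[0,1]$, apply to $(e_{0,v},\dots,e_{4,v})$ an orthogonal matrix, measurable in $v$, whose first row is this vector normalized. This preserves (12), and makes
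$$e_{0,v}(s)=c_v\,\phi(s-v)P_v(s-v),\qquad c_v\ge c,\tag{14}$$
which is nonnegative on $[-R,R]$.

**Step 4: positivity of the other components.** Let $b_v=\phi(\cdot-v)$ for $|v|\le10R$, and $b_v=\phi(\cdot-v/2)$ otherwise. There is an absolute constant $B$ such that $|e_{j,v}|\le Bb_v$ on $[-R,R]$. For $|v|\le10R$ this follows directly from (11). For $|v|>10R$, (11) gives $|e_{j,v}|\le Ce^{-0.36v^2}$, whereas $b_v\ge ce^{-0.18v^2}$.

A change of variables gives $\int b_v^{\otimes2}dv=\int\omega(v)\,\phi(\cdot-v)^{\otimes2}dv$ with $0\le\omega\le3$. By (12),
$$(1+C_1+15B^2)K=\sum_{j=0}^4\int\big(e_{j,v}^{\otimes2}+B^2b_v^{\otimes2}\big)\,dv+5B^2\int(3-\omega(v))\,\phi(\cdot-v)^{\otimes2}\,dv .$$
Leave the terms with $j=0$ and $v\in[0,1]$ as they are. Rewrite every other term of the sum using
$$e^{\otimes2}+B^2b^{\otimes2}=\tfrac12(Bb+e)^{\otimes2}+\tfrac12(Bb-e)^{\otimes2}.$$
All components are now nonnegative on $[-R,R]$. So (9) and Lemma A.1 define a data distribution with $\mathrm{KL}(\pi\|\gamma)\le\varepsilon$.

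**Step 5: mass and mean of the components (14).** Under the density proportional to $W(y)\phi(s-v)$, one has $s=\tau v+V$ with $V\sim\mathcal N(0,\tau)$. As a function of $v$, the square of $\int W(y)\phi(s-v)\,dy$ is the centred normal density of variance $1/(2-2\tau)\in[1/2,3/2]$. It is therefore at least $c$ on $[0,1]$.

Let $F(V)=r^2P_v(u_v+1/t+V)/A$, and note that $u_v+1/t+V=s-v$. The range $|V|\le\sqrt r$ lies inside the window $I$. On this range, (13) gives
$$F(V)=(1+o(1))(V+1/t)^2,\qquad F(V)-F(-V)=4V/t+o\big(|V|\,(|V|+1/t)\big).$$
On the rest of the window, $0\le F\le CV^2$. Since $\sqrt\tau\le1/t$, it follows that
$$\mathbb E[F\mathbb 1_I]=(1+o(1))(\tau+t^{-2}),\qquad \mathbb E[VF\mathbb 1_I]=(2+o(1))\,\tau/t.$$

By the first estimate and Lemma A.1, the components (14) have total probability at least $c/(rt)^4$, and hence at least $c_1/(t^4\ell^2)$. By both estimates, each of them has $\mathbb E[s|X]\ge(1-o(1))\tau t$. Finally, $\Delta=\mathbb E[s|X]/(\kappa\sqrt\rho)$ and
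$$\frac{\tau}{\kappa\sqrt\rho}=\sqrt{\frac{2(1-\rho)}{1+\rho}}\ge\sqrt{2/3}.$$
Thus $\Delta>t/2$ on these components once $R_0$ is large enough. ∎

### A.5 Proof of Theorem 2.5

Take any sequence of parameters with $\Lambda\to\infty$, and any corresponding data distributions with $\mathrm{KL}(\pi\|\gamma)\le\varepsilon$. Use the notation of A.3, so that $R,r\to\infty$.

By (7), Cauchy's formula and Montel's theorem, the laws of $G$ are tight in the space of entire functions. By (8) and Schwarz's lemma, $H\to1$ locally uniformly in probability. Any subsequential limit $G_\infty$ thus satisfies $G_\infty(z)G_\infty(-z)=1$ and $G_\infty(0)=1$.

Fatou's lemma gives $\mathbb E\int_{\mathbb C}|G_\infty|^2e^{-3|z|^2}<\infty$, so $G_\infty$ has order at most $2$. It has no zeros, so Hadamard's theorem gives $G_\infty(z)=e^{az+bz^2}$. The identity above forces $b=0$, and $a=G_\infty'(0)$ is real.

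For each real $t$, the variables $G(it)$ are bounded in $L^2$. Hence (7) with $z'=0$ gives $\mathbb Ee^{ita}=e^{-t^2/2}$. Therefore $\bar\Delta=G'(0)$ converges in law to $Z$, and so does $\Delta$ by (4). Since the sequence was arbitrary, $w\to\Phi^{-1}(1-\beta/2)$. ∎

### A.6 Proof of Corollary 4.1

Let $t<w(\beta,\rho,\alpha^2/n)$. Some data distribution with pair law $\pi'$ has $\mathrm{KL}(\pi'\|\gamma)\le\alpha^2/n$ and $\mathbb P(|\Delta|>t)>\beta$. Under it, honesty forces $\hat t>t$ with probability at least $1-\alpha$. By Pinsker's inequality, $\pi'^{\otimes n}$ and $\gamma^{\otimes n}$ are within $\alpha$ in total variation. So $\hat t>t$ with probability at least $1-2\alpha$ under $\gamma$. Letting $t\uparrow w$ proves the first claim.

For the second claim, monotonicity allows $\alpha^2/n$ to be replaced with $\varepsilon=\alpha^2e^{-\beta/\rho}$. Then $\Lambda=(1+o(1))\beta$, the hypotheses of Thm. 2.3 hold, and $w=(1+o(1))\beta^{-1/2}$. ∎
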